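# Local Quadratic Convergence of the Sequential Quadratic Method for Differential Games with Private Information: An Exact Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Sequential Quadratic-Quadratic Method (SQQM) seeks a saddle point of a nonlinear zero-sum differential game through a sequence of linear-quadratic games. Tanikawa, Mukai and Xu proved its local quadratic convergence for deterministic games without constraints. We allow additive noise, random coefficients and convex control constraints, and each player acts on its own information, which does not depend on the controls. We assume that the data are smooth with bounded derivatives near the solution and that the linearized game is well posed in mean square. We determine exactly the information structures for which the SQQM converges locally and quadratically, in the supremum norm, in every such game. The criterion is an isoperimetric condition on the two filtrations. When it holds, no convexity or Legendre-Clebsch condition is needed. When it fails, there is a game with a strict saddle point for which the method breaks down from arbitrarily close initial estimates. The criterion holds for common, delayed and independent information, and it fails for two Gaussian signals with correlation $0<|\varrho|<1$.

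Keywords: differential games, saddle points, private information, Newton's method.

## 1 Introduction

The SQQM was introduced by Mukai et al. [11]. One step linearizes the dynamics around the current control, expands the payoff to second order with the Hessian of the Hamiltonian, and solves the resulting linear-quadratic game. The solution is added to the control, and the state and the adjoint are recomputed. Tanikawa, Mukai and Xu [17] proved local linear and quadratic convergence in the supremum norm. Their model starts from a system driven by white noise, but the noise is removed before the method is analyzed.

Later work has gone in several directions. For deterministic discrete-time games, quadratic convergence of Newton-type methods was proved by Di and Lamperski [3] and, with constraints, by Zhang and Tsiotras [18]. For deterministic optimal control, convergence in the supremum norm under mean-square coercivity is treated in [1, 4]. Gomes et al. [6] analyze Newton's method for viscous Hamilton-Jacobi equations with nonconvex Hamiltonians. The work closest to ours is that of Gobet and Grangereau [5]. They prove quadratic convergence in the space of bounded processes for one controller, linear dynamics with random coefficients and a strongly convex cost. None of these results concerns players who know different things.

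With private information a new obstacle appears. One player reacts to its belief about the error of the other, who in turn reacts to its belief about that reaction. An error that is small in mean square can thus become large on a rare event. Contagion of this kind is familiar in game theory [10, 13].

We identify exactly when it destroys the convergence of the SQQM. We define a property of a pair of filtrations, called *tameness*. For tame information, we prove superlinear convergence in Theorem 4.2, and quadratic convergence in Theorem 4.3 when the second derivatives are Lipschitz. The other hypotheses are bounds on the derivatives near the solution and mean-square well-posedness of the linearized game at the solution. Theorem 4.4 shows that every information structure that is not tame carries a game which satisfies these hypotheses and for which the method fails. The deterministic setting of [17] is the case of a one-point sample space. Throughout, the noise is additive, the information is unaffected by the controls, and the subproblems are solved exactly.

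Several tools are borrowed. The passage from Lipschitz stability to Newton convergence follows Josephy [7] and Robinson [12]. The majorant in Lemma 3.3 is Rubio de Francia's iteration [14]. Theorem 4.4 uses Cheeger's level-set argument [2] and the duality between cuts and flows [15]. The growth condition in Proposition 5.2 is analogous to Sturm's condition [16] for $L^p$-independence of spectra.

Section 2 describes the game, the method and tameness. Section 3 converts mean-square stability into uniform stability. Section 4 contains the main theorems, and Section 5 decides tameness for several classes of information.

## 2 Problem formulation and the SQQM

Let $(\Omega,\mathcal F,P)$ be a complete probability space, and normalize the time interval to $[0,1]$. The players are Blue and Red. The letter $i\in\{B,R\}$ denotes either of them, and $j$ denotes the other. Player $i$ has a complete right-continuous filtration $(\mathcal F^i_t)$. We call this pair of filtrations the *information structure*. We write $E^i_t=E[\,\cdot\mid\mathcal F^i_t]$ and always take progressively measurable versions.

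Let $X$ be the disjoint union of two copies of $[0,1]\times\Omega$. The $i$-th copy carries the progressive $\sigma$-field of player $i$ and the measure $dt\,dP$. The resulting measure $\mu$ has total mass 2. A function on $X$ is a pair $\varphi=(\varphi^B,\varphi^R)$ of processes, and a measurable set is a pair $D=(D^B,D^R)$. The norm of $L^p(X)$ is $\|\cdot\|_p$, and the inner product of $L^2(X)$ is $\langle\cdot,\cdot\rangle$.

Let $\mathcal U$ be the space of square-integrable $u=(u^B,u^R)$ on $X$ with $u^i$ valued in $\mathbf R^{m_i}$. We write $|u|$ for the scalar function $(|u^B|,|u^R|)$. A control $u\in\mathcal U$ is *admissible* if $u^i$ takes values in a given nonempty closed convex set $U^i$. The state $x=x[u]$ and the payoff are

$$x(t)=x_0+\int_0^t f(x(s),u(s))\,ds+w(t),\qquad J(u)=E\Big[\int_0^1 g(x,u)\,dt+g_f(x(1))\Big].\tag{1}$$

Here $w$ is any measurable process with bounded paths, for example a Brownian motion. The functions $f,g$ may also depend measurably on $(t,\omega)$, and $g_f$ on $\omega$. Blue minimizes $J$ and Red maximizes it. Neighborhoods of controls refer to $\|\cdot\|_\infty$.

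Fix an admissible control $u^*$ with state $x^*$.

**Assumption 1** There is $K\ge1$ such that $f,g,g_f$ are $C^2$ in $(x,u)$ on the tube $|x-x^*(t)|\le1/K$, $|u-u^*(t)|\le1/K$. On this tube, $f_x,f_u,g_x,(g_f)_x$ and all second derivatives are bounded by $K$. The second derivatives have a modulus of continuity $\theta$ in $(x,u)$ that is independent of $(t,\omega)$. Along $(x^*,u^*)$, the functions $g,g_f$ are integrable and $g_u$ is square integrable.

We take $\theta$ concave and increasing, with $\theta(0+)=0$ and $\theta(s)\ge s$.

Put $H=g+\lambda^\top f$. For each $\omega$, the adjoint $\lambda=\lambda[u]$ solves

$$\dot\lambda=-H_x(x,u,\lambda)^\top,\qquad \lambda(1)=(g_f)_x(x(1))^\top .$$

It need not be adapted. With $s_B=1$ and $s_R=-1$, define

$$F(u)^i(t)=s_iE^i_t\,H_{u^i}(x[u],u,\lambda[u])^\top .$$

For admissible $u$, let $N(u)$ be the normal cone of the admissible set. It consists of those $n\in\mathcal U$ for which $n^i$ is normal to $U^i$ at $u^i$ almost everywhere. For other $u$ it is empty. Every local saddle point is *stationary*, meaning that $0\in F(u)+N(u)$. We suppose from now on that $u^*$ is stationary.

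Given an admissible estimate $u_k$, let $\zeta_k=(x[u_k],u_k,\lambda[u_k])$. The subproblem of the SQQM is the game in $v$, subject to admissibility of $u_k+v$, with payoff

$$E\Big[\int_0^1\Big(g_x\delta x+g_uv+\tfrac12\delta x^\top H_{xx}\delta x+v^\top H_{ux}\delta x+\tfrac12v^\top H_{uu}v\Big)dt+(g_f)_x\delta x(1)+\tfrac12\delta x(1)^\top(g_f)_{xx}\delta x(1)\Big].\tag{2}$$

All coefficients are evaluated along $\zeta_k$. The state variation $\delta x$ and the accompanying adjoint variation $\delta\lambda$ solve

$$\begin{aligned}\tfrac{d}{dt}\delta x&=f_x\delta x+f_uv,&\delta x(0)&=0,\\ -\tfrac{d}{dt}\delta\lambda&=f_x^\top\delta\lambda+H_{xx}\delta x+H_{xu}v,&\delta\lambda(1)&=(g_f)_{xx}\delta x(1).\end{aligned}\tag{3}$$

Set

$$G(u_k)v=H_{uu}v+H_{ux}\delta x+f_u^\top\delta\lambda,\qquad (A(u_k)v)^i(t)=s_iE^i_t\,(G(u_k)v)^i(t).\tag{4}$$

Integration by parts shows that $G(u_k)$ is symmetric and that (2) equals $E\int_0^1(H_uv+\frac12v^\top G(u_k)v)\,dt$. The next estimate is the stationary point of the subproblem:

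$$0\in F(u_k)+A(u_k)(u_{k+1}-u_k)+N(u_{k+1}).\tag{5}$$

We shall prove that (5) has exactly one solution when $u_k$ is near $u^*$. Any local saddle point of the subproblem therefore gives this solution.

**Assumption 2** For every $r\in\mathcal U$, the inclusion $r\in A(u^*)u+N(u)$ has exactly one solution $u=\Sigma(r)$, and $\|\Sigma(r)-\Sigma(\tilde r)\|_2\le M\|r-\tilde r\|_2$.

Without constraints, this says only that the second derivative of $J$ at $u^*$ has a bounded inverse in mean square.

**Remark 2.1** We call $u^*$ a *strict saddle point* if, for some $\alpha>0$,

$$\langle v,A(u^*)v\rangle\ge\alpha\|v\|_2^2\qquad(v\in\mathcal U).\tag{6}$$

The terms coupling the two players cancel in (6). Thus (6) says that the second variation is uniformly positive for Blue and uniformly negative for Red. By Stampacchia's theorem, a variational inequality for a bounded coercive bilinear form on a closed convex set has a unique solution, which is $1/\alpha$-Lipschitz in the right-hand side [8, Chapter II]. Hence (6) implies Assumption 2 with $M=1/\alpha$.

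We now state the condition on the information. For scalar $\varphi\in L^2(X)$, put

$$(T_1\varphi)^i(t)=E^i_t\int_0^1\varphi^i(s)\,ds,\qquad (T_2\varphi)^i(t)=E^i_t\varphi^j(t),\qquad T=T_1+T_2 .$$

Both $T_1$ and $T_2$ are self-adjoint contractions that preserve positivity. For $\varphi\ge0$, the *boundary weight* of a measurable set $D\subset X$ is

$$\partial_\varphi(D)=\langle\varphi1_D,T(\varphi1_{D^c})\rangle=E\Big[\sum_i\int_{D^i}\varphi^i\,dt\int_{(D^i)^c}\varphi^i\,dt+\int_{D^B\triangle D^R}\varphi^B\varphi^R\,dt\Big].\tag{7}$$

The time integrals are over the sections at $\omega$. Note that $\partial_\varphi(D)=\partial_\varphi(D^c)$ and that $\partial_\varphi$ increases with $\varphi$.

**Definition 2.2** Let $c\ge1$. A *$c$-profile* is a nonnegative $\varphi\in L^2(X)$ such that

$$\int_D\varphi^2\,d\mu\le\mu(D)+c\,\partial_\varphi(D)\quad\text{for every measurable }D\subset X.\tag{8}$$

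The information structure is *tame* if, for every $c$, every $c$-profile is essentially bounded.

Inequality (8) says that a profile can be large on a set only through its interaction with the complement. The definition involves the two filtrations and nothing else.

## 3 Preliminaries for the convergence results

We first collect the estimates that follow from smoothness.

**Lemma 3.1** *Under Assumption 1 there are $\rho_0,\kappa,L>0$, depending only on $K$, with the following properties. Let $u,\bar u$ lie within distance $\rho_0$ of $u^*$, let $d=\|u-\bar u\|_\infty$, and let $p\in\{2,\infty\}$. Then*

$$\|x[u]-x[\bar u]\|_\infty+\|\lambda[u]-\lambda[\bar u]\|_\infty\le Ld,\tag{9}$$

$$\|(A(u)-A(\bar u))v\|_p\le L\theta(d)\|v\|_p,\tag{10}$$

$$\|F(\bar u)-F(u)-A(u)(\bar u-u)\|_p\le L\theta(d)\|\bar u-u\|_p.\tag{11}$$

*Moreover, $A=A(u)$ satisfies*

$$|Av|\le\kappa\,(|v|+T|v|+T^2|v|)\quad\text{a.e. on }X.\tag{12}$$

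Proof: Fix $\omega$, and let $C$ denote constants depending only on $K$. The noise cancels from the equation for the difference of two states. For small $\rho_0$, Gronwall's inequality shows that the states exist and remain inside the tube, that the adjoints are bounded by $C$, and that (9) holds.

The coefficients in (3) and (4) are therefore bounded by $C$, and their values along $u$ and $\bar u$ differ by at most $C\theta(d)$. Gronwall's inequality applied to (3) gives

$$|G(u)v(t)|\le C\sum_i\Big(|v^i(t)|+\int_0^1|v^i|\,ds\Big).\tag{13}$$

It gives the same bound, with the extra factor $\theta(d)$, for $(G(u)-G(\bar u))v$. By differentiable dependence of ordinary differential equations on parameters, $G(u)v$ is the derivative of $H_u(x[u],u,\lambda[u])^\top$ in a bounded direction $v$. Taking conditional expectations gives (10). Integrating first along the segment from $u$ to $\bar u$ gives (11).

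For (12), apply $E^i_t$ to (13). Three of the four terms become $|v|$, $T_1|v|$ and $T_2|v|$. We split the fourth at time $t$. Since $\int_0^t|v^j|\,ds$ is $\mathcal F^j_t$-measurable, it is at most $(T_1|v|)^j(t)$. Hence

$$E^i_t\int_0^t|v^j|\,ds\le(T_2T_1|v|)^i(t).$$

By the tower property,

$$E^i_t\int_t^1|v^j|\,ds=E^i_t\int_t^1E^i_s|v^j(s)|\,ds\le(T_1T_2|v|)^i(t).$$

The sum of these two bounds is at most $T^2|v|$. ∎

Tameness implies a quantitative form of itself.

**Lemma 3.2** *If the information structure is tame, then $\Lambda(c)=\sup\{\|\varphi\|_\infty:\varphi\text{ is a }c\text{-profile}\}$ is finite for every $c$.*

Proof: Otherwise there are $c$-profiles $\varphi_n$ with $\|\varphi_n\|_\infty\ge2^n$. Taking $D=X$ in (8) gives $\|\varphi_n\|_2^2\le2$. So $\varphi=(\sum_{n\ge1}2^{-n}\varphi_n^2)^{1/2}$ belongs to $L^2(X)$, and it is unbounded. The Cauchy-Schwarz inequality in the last expression of (7) gives $\partial_\varphi(D)\ge\sum_n2^{-n}\partial_{\varphi_n}(D)$. Hence $\varphi$ is a $c$-profile, a contradiction. ∎

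The constant 1 is a profile, so $\Lambda(c)\ge1$.

**Lemma 3.3** *Let $0\le\psi\in L^2(X)$ and $\varphi=\sum_{l\ge0}4^{-l}T^l\psi$. Then $\psi\le\varphi$, $T\varphi\le4\varphi$, and for every measurable $D$,*

$$\|\varphi1_D\|_2^2\le4\|\psi1_D\|_2^2+\partial_\varphi(D).\tag{14}$$

*If a linear operator $A$ satisfies (12) and $|v|\le\varphi$, then*

$$\|1_{D^c}A(1_Dv)\|_2\le14\kappa\,\partial_\varphi(D)^{1/2}.\tag{15}$$

Proof: The series converges because $\|T\|\le2$, and $\varphi=\psi+\frac14T\varphi$. This gives the first two claims. Take the inner product of this identity with $\varphi1_D$, and write $a=\|\varphi1_D\|_2$. We get

$$a^2\le a\|\psi1_D\|_2+\tfrac12a^2+\tfrac14\partial_\varphi(D)\le\|\psi1_D\|_2^2+\tfrac34a^2+\tfrac14\partial_\varphi(D),$$

which is (14).

Since $T(\varphi1_D)\le4\varphi$, we have $\|1_{D^c}T(\varphi1_D)\|_2^2\le4\partial_\varphi(D)$. Since $T^2(\varphi1_D)\le16\varphi$, we also have

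$$\|1_{D^c}T^2(\varphi1_D)\|_2^2\le16\,\langle T(\varphi1_{D^c}),T(\varphi1_D)\rangle\le128\,\partial_\varphi(D).$$

In the last step, the first factor is bounded by $4\varphi$ on $D$, and the second by $4\varphi$ on $D^c$. Now (15) follows from (12), because $2+\sqrt{128}<14$. ∎

The next proposition is the main estimate. It uses neither symmetry nor positivity of $A$.

**Proposition 3.4** *Let the information structure be tame, and let $A$ be a linear operator on $\mathcal U$ satisfying (12). Suppose that $\Sigma=(A+N)^{-1}$ is everywhere defined, single valued and $M$-Lipschitz for $\|\cdot\|_2$. Then*

$$\|\Sigma(r)-\Sigma(\tilde r)\|_\infty\le M_\infty\|r-\tilde r\|_\infty,\qquad M_\infty=3M\Lambda\big(1+(80M\kappa)^2\big).$$

Proof: We may suppose that $\varepsilon=\|r-\tilde r\|_\infty$ is positive and finite. Write $r=Au+n$ and $\tilde r=A\tilde u+\tilde n$, with $n\in N(u)$ and $\tilde n\in N(\tilde u)$. Put $v=u-\tilde u$, and let $\varphi$ be the majorant of $\psi=|v|$ from Lemma 3.3.

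Let $D\subset X$ be measurable. The constraints are pointwise, so $\tilde n+1_D(n-\tilde n)$ belongs to $N(\tilde u+1_Dv)$. Hence $\tilde u+1_Dv=\Sigma(\tilde r+r_D)$, where

$$r_D=A(1_Dv)+1_D(n-\tilde n)=1_D(r-\tilde r)-1_DA(1_{D^c}v)+1_{D^c}A(1_Dv).$$

We use the Lipschitz property of $\Sigma$ and apply (15) to both $D$ and $D^c$. This gives

$$\|1_Dv\|_2\le M\varepsilon\,\mu(D)^{1/2}+28M\kappa\,\partial_\varphi(D)^{1/2}.$$

By (14),

$$\|\varphi1_D\|_2^2\le8M^2\varepsilon^2\mu(D)+\big(1+(80M\kappa)^2\big)\partial_\varphi(D).$$

Thus $\varphi/(3M\varepsilon)$ is a profile with $c=1+(80M\kappa)^2$. Since $|v|\le\varphi$, Lemma 3.2 completes the proof. ∎

## 4 Local convergence of the SQQM

In Lemma 4.1 and Theorems 4.2 and 4.3, the information structure is tame and Assumptions 1 and 2 hold. Put $M_2=M$, and let $M_\infty\ge M$ be the constant of Proposition 3.4 for $A(u^*)$. Choose $\rho\in(0,\rho_0]$ with

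$$4M_\infty L\,\theta(\rho)\le1.\tag{16}$$

**Lemma 4.1 (Solvability of the subproblems)** *If $\|u-u^*\|_\infty\le\rho$, then $\Sigma_u=(A(u)+N)^{-1}$ is everywhere defined and single valued. It is $2M_p$-Lipschitz for $\|\cdot\|_p$, $p\in\{2,\infty\}$.*

Proof: Let $\Delta=A(u)-A(u^*)$. The inclusion $r\in A(u)z+N(z)$ is equivalent to $z=\Sigma(r-\Delta z)$. By (10) and (16), the right-hand side is a contraction of $\mathcal U$ with constant at most $1/4$. This proves existence, uniqueness and the case $p=2$.

Now let $\tilde z=\Sigma_u(\tilde r)$, and let $r-\tilde r$ be bounded. By Proposition 3.4, the same map preserves the complete metric space $\{z:\|z-\tilde z\|_\infty<\infty\}$ and contracts it. Its fixed point $z=\Sigma_u(r)$ therefore lies in this space, and

$$\|z-\tilde z\|_\infty\le M_\infty\|r-\tilde r\|_\infty+\tfrac14\|z-\tilde z\|_\infty.\qquad∎$$

**Theorem 4.2 (Superlinear convergence)** *Let the information structure be tame, and let the stationary control $u^*$ satisfy Assumptions 1 and 2. For every admissible $u_0$ with $\|u_0-u^*\|_\infty\le\rho$, the SQQM (5) generates a unique sequence $\{u_k\}$. With $e_k=\|u_k-u^*\|_\infty$ and $p\in\{2,\infty\}$,*

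$$\|u_{k+1}-u^*\|_p\le2M_pL\,\theta(e_k)\,\|u_k-u^*\|_p\le\tfrac12\|u_k-u^*\|_p.\tag{17}$$

*If (6) holds and $M=1/\alpha$, then $u^*$ is a local saddle point, and each step is the unique saddle point of its subproblem.*

Proof: Suppose that $e_k\le\rho$. By Lemma 4.1 and the stationarity of $u^*$,

$$u_{k+1}=\Sigma_{u_k}\big(A(u_k)u_k-F(u_k)\big),\qquad u^*=\Sigma_{u_k}\big(A(u_k)u^*-F(u^*)\big).$$

The two arguments differ by $F(u^*)-F(u_k)-A(u_k)(u^*-u_k)$. Lemma 4.1, (11) and (16) give (17). In particular $e_{k+1}\le\rho$, and the induction continues.

Under (6), estimates (10) and (16) give $\langle v,A(u)v\rangle\ge\frac\alpha2\|v\|_2^2$ whenever $\|u-u^*\|_\infty\le\rho$. Hence $J$ on this ball, and each subproblem on all of $\mathcal U$, is strongly convex for Blue and strongly concave for Red. Their stationary points are therefore saddle points. ∎

Let $\zeta^*=(x^*,u^*,\lambda[u^*])$. We measure triplets by the sum of the three essential supremum norms.

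**Theorem 4.3 (Quadratic convergence)** *In Theorem 4.2, suppose that $\theta(s)=Ks$. Put $C_*=2M_\infty LK$ and $\rho=\min\{\rho_0,1/(2C_*)\}$. Then*

$$\|\zeta_{k+1}-\zeta^*\|\le(1+L)C_*\|\zeta_k-\zeta^*\|^2,\qquad \|\zeta_k-\zeta^*\|\le\frac{1+L}{C_*}\,(C_*e_0)^{2^k}.$$

*The constants depend only on $K$, $M$ and the function $\Lambda$ of the information structure.*

Proof: This $\rho$ satisfies (16), and (17) reads $e_{k+1}\le C_*e_k^2$. Thus $C_*e_k\le(C_*e_0)^{2^k}$. By (9), $e_k\le\|\zeta_k-\zeta^*\|\le(1+L)e_k$. ∎

These theorems contain the local linear and quadratic convergence proved in [17]. There $\Omega$ is a point, which is tame by Proposition 5.1 below, and there are no constraints. The hypotheses of [17] make $H_{uu}$ continuous and invertible, so $A(u^*)$ is an invertible operator plus a compact one. An element $v$ of its kernel is continuous by (4). Then $(\delta x,v,\delta\lambda)$ solves the homogeneous linearized optimality system, which [17] assumes to be nonsingular. The Fredholm alternative gives Assumption 2.

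We next show that tameness cannot be weakened.

**Theorem 4.4 (Necessity of tameness)** *Suppose that the information structure is not tame. Then there is a game (1), with random coefficients and unconstrained scalar controls, that has the following properties.*

*(a) The control $u^*=0$ is a strict saddle point, and Assumption 1 holds with $\theta(s)=Ks$.*

*(b) There are constant controls $u_0$, arbitrarily close to $0$, for which the first subproblem has a unique saddle point, $\|u_1-u^*\|_\infty=\infty$, and the second subproblem has no local saddle point.*

Proof: Let $\psi$ be an unbounded profile, and let $\varphi$ be the majorant of $\psi+1$ from Lemma 3.3. Then $\varphi\in L^2(X)$ is unbounded, $\varphi\ge1$ and $T\varphi\le4\varphi$. By (8), (14) and $\partial_\psi\le\partial_\varphi$, there is a constant $C$, fixed for the rest of the proof, such that

$$\int_D\varphi^2\,d\mu\le C\big(\mu(D)+\partial_\varphi(D)\big)\quad\text{for all }D.\tag{18}$$

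We first construct a coercive operator that maps $\varphi$ to a bounded function. For bounded measurable $h$ on $X$, put

$$V(h)=\tfrac12\sum_iE\iint\varphi^i(t)\varphi^i(s)\,|h^i(t)-h^i(s)|\,ds\,dt .$$

Apply (18) to $D=\{|h|>\sigma\}$ and integrate over $\sigma>0$. Using $\big||a|-|b|\big|\le|a-b|$, we obtain

$$\int h\varphi^2\,d\mu\le C\Big(\int|h|\,d\mu+V(h)\Big)+C\,E\int_0^1\varphi^B\varphi^R|h^B-h^R|\,dt .$$

By the Hahn-Banach theorem, the linear functional on the left is a sum of two linear functionals, dominated respectively by the two seminorms on the right. The second extends to a functional of norm at most $C$ on $L^1(\varphi^B\varphi^R\,dt\,dP)$, evaluated at $h^B-h^R$. It therefore has the form $E\int_0^1\gamma\varphi^B\varphi^R(h^B-h^R)\,dt$, where $\gamma$ is a measurable process with $|\gamma|\le C$.

Define the skew-adjoint operator $\Theta$ by

$$(\Theta v)^B=E^B_t[\gamma v^R],\qquad(\Theta v)^R=-E^R_t[\gamma v^B].$$

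We have shown that

$$\int h\varphi^2\,d\mu\le\langle h\varphi,\Theta\varphi\rangle+C\int|h|\,d\mu+C\,V(h).\tag{19}$$

Let $v$ be bounded, and put $q=v/\varphi$ and $h=q^2$. Set

$$\mathcal E(v)=\tfrac12\sum_iE\iint\varphi^i(t)\varphi^i(s)\big(q^i(t)-q^i(s)\big)^2ds\,dt=\int\frac{T_1\varphi}{\varphi}v^2\,d\mu-\langle v,T_1v\rangle .$$

The same double integral with $q^i(t)+q^i(s)$ in place of the difference is at most $2\int(T_1\varphi/\varphi)v^2\,d\mu\le8\|v\|_2^2$. By the Cauchy-Schwarz inequality,

$$C\,V(h)\le C\sqrt8\,\|v\|_2\,\mathcal E(v)^{1/2}\le\tfrac12\|v\|_2^2+4C^2\mathcal E(v).\tag{20}$$

Now put

$$b=\frac C\varphi,\qquad W=\frac{\Theta\varphi+4C^2T_1\varphi+b}{\varphi},\qquad A_0=W-4C^2T_1-\Theta .$$

The functions $b$ and $W$ are bounded, because $\varphi\ge1$, $|\Theta\varphi|\le CT_2\varphi$ and $T\varphi\le4\varphi$. From (19), (20) and the definition of $W$,

$$\langle v,A_0v\rangle\ge\tfrac12\|v\|_2^2,\qquad A_0\varphi=b.\tag{21}$$

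The inequality extends to all $v\in L^2(X)$ by density.

We now define the game. Let $\Psi$ be a smooth function with $\Psi'(s)=e^{-1/s^2}\sin(1/s)$ for $s\ne0$. Then $\Psi'(0)=\Psi''(0)=0$, and $\Psi''$ is bounded. Let $\Xi$ be a smooth function that vanishes on $[-1,1]$ and satisfies

$$\Xi''(s)=1+\|W\|_\infty+C\sup|\Psi''|\qquad(|s|\ge2).$$

Take $\dot x^i=u^i$, $x(0)=0$, $w=0$ and

$$g=\sum_is_i\Big(\tfrac12W^i(u^i)^2+b^i\Psi(u^i)-\Xi(u^i)\Big)-\gamma u^Bu^R,\qquad g_f=-2C^2\sum_is_i(x^i)^2 .$$

The payoff and the subproblems are defined for every $u\in\mathcal U$, and

$$F(u)=A_0u+b\Psi'(u)-\Xi'(u),\qquad A(u)=A_0+b\Psi''(u)-\Xi''(u).$$

Thus $F(0)=0$ and $A(0)=A_0$. The coefficients are bounded, so (a) follows from (21).

Between consecutive zeros of $\Psi'$ there is an extremum. Hence there are arbitrarily small $\varepsilon\in(0,1)$ with $\Psi''(\varepsilon)=0$ and $\Psi'(\varepsilon)\ne0$. Take $u_0\equiv\varepsilon$. Then $A(u_0)=A_0$, so the first subproblem has a unique saddle point, and (5) reads $A_0u_1=-\Psi'(\varepsilon)b$. By (21), $u_1=-\Psi'(\varepsilon)\varphi$, which is unbounded.

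For some player $i$, the set $\{|u_1^i|\ge2\}$ has positive measure. Let $v^i$ be its indicator, and let $v^j=0$. By the choice of $\Xi$, we have $\langle v,A(u_1)v\rangle\le-\|v\|_2^2<0$. So in the second subproblem, the quantity that player $i$ minimizes is strictly concave in the bounded direction $v$. It has no local minimum, which proves (b). ∎

Theorems 4.3 and 4.4 give the criterion.

**Corollary 4.5** *An information structure is tame if and only if the following holds: in every game (1) with this structure, the SQQM converges locally and Q-quadratically in $\|\cdot\|_\infty$ to every stationary control that satisfies Assumptions 1 and 2 with $\theta(s)=Ks$. The equivalence remains true if only unconstrained games and strict saddle points are considered.*

## 5 Tameness of some information structures

We begin with information that arrives over time.

**Proposition 5.1** *The information structure is tame in each of the following cases.*

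*(a) There are a complete right-continuous filtration $\mathcal F^0_t\subset\mathcal F^B_t\cap\mathcal F^R_t$ and a constant $\Gamma$ such that*

$$E^i_t\xi\le\Gamma E^0_t\xi\quad\text{for all }i,\ t\text{ and all }\mathcal F^j_1\text{-measurable }\xi\ge0.\tag{22}$$

*(b) Blue receives Red's information with a delay $\delta\ge0$, that is, $\mathcal F^B_t=\mathcal F^R_{(t-\delta)^+}$.*

*The number $\Lambda(c)$ is bounded in terms of $c$ and $\Gamma$ in case (a), and of $c$ alone in case (b).*

Condition (22) holds with $\Gamma=1$ when the players share any one filtration. It also holds with $\Gamma=1$ when each observes a common signal and a private one, the three signals being independent. It survives any change of measure whose density lies between two positive constants.

Proof: Let $\varphi$ be a $c$-profile. Put $q=(\varphi^B)^2+(\varphi^R)^2$ and $Q=\int_0^1q\,dt$. The letter $C$ denotes constants depending only on $c$ and, in (a), on $\Gamma$. We draw three consequences from (8).

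First, $\partial_\varphi(D)\le\int_D\varphi\,T\varphi\,d\mu$ for every $D$. Hence $\varphi^2\le1+c\varphi T\varphi$, and so

$$\varphi\le1+cT\varphi.\tag{23}$$

Second, let $(\mathcal F^0_t)$ be contained in both filtrations, and let $D^B=D^R$ be $\mathcal F^0$-progressive. Then $\partial_\varphi(D)\le E\int_{D^B}(qQ)^{1/2}dt$. Young's inequality gives

$$E^0_tq(t)\le4+c^2E^0_tQ.\tag{24}$$

Third, fix times $t_B,t_R$, and let $Z=\sum_i\int_0^{t_i}(\varphi^i)^2dt$. Let $\mathcal H$ be a $\sigma$-field such that $D^i=(t_i,1]\times S$ is $\mathcal F^i$-progressive for both players and every $S\in\mathcal H$. For these sets, $\partial_\varphi(D)\le2E[1_S(Q-Z)^{1/2}Z^{1/2}]$. Hence

$$E[Q\mid\mathcal H]\le4+5c^2E[Z\mid\mathcal H].\tag{25}$$

(a) Put $\beta(t)=E^0_tq(t)$. For $s\le t$, $S\in\mathcal F^0_t$ and $\eta=\varphi^i(s)^2$, condition (22) gives

$$E[\eta1_S]=E[\eta E^i_s1_S]\le\Gamma E[\eta E^0_s1_S]=\Gamma E[1_SE^0_s\eta].$$

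Thus $E^0_t\int_0^tq\,ds\le\Gamma\int_0^t\beta\,ds$. Use (24), and (25) with $t_B=t_R=t$ and $\mathcal H=\mathcal F^0_t$. We obtain $\beta(t)\le C(1+\int_0^t\beta\,ds)$. The paths of $\beta$ are integrable, so Gronwall's inequality gives $\beta\le C$. By (22), $T_2\varphi\le\Gamma\beta^{1/2}\le C$.

Next put $Z^i(t)=\int_0^t(\varphi^i)^2ds$. Take $D^i=(t,1]\times S$ with $S\in\mathcal F^i_t$, and $D^j=\emptyset$. Then

$$\partial_\varphi(D)\le E\big[1_S\,(Z^i(1)-Z^i(t))^{1/2}\,(Z^i(t)^{1/2}+C)\big].$$

So (8) gives $E^i_tZ^i(1)\le C(1+Z^i(t))$. By (23), $\varphi^i(t)^2\le C(1+Z^i(t))$. Gronwall's inequality now bounds $\varphi^i$.

(b) For $\tau\in[0,1]$, take $t_R=\tau$, $t_B=\min\{\tau+\delta,1\}$ and $\mathcal H=\mathcal F^R_\tau$. The corresponding $Z=Z(\tau)$ is $\mathcal H$-measurable and increases with $\tau$. Thus (25) gives $E^R_\tau Q\le C(1+Z(\tau))$. The choice $t_B=t_R=0$ gives $Z(0)\le E^R_0Q\le4$.

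From (24) with $\mathcal F^0=\mathcal F^B$, and then from (23),

$$\varphi^B(t)^2\le C\big(1+Z((t-\delta)^+)\big),\qquad\varphi^R(t)^2\le C\big(1+E^R_tQ+\varphi^B(t)^2\big)\le C(1+Z(t)).$$

Hence $dZ/d\tau\le C(1+Z)$ almost everywhere. So $Z$ and $\varphi$ are bounded. ∎

Suppose next that each player learns at time 0 which cell of its own countable partition contains $\omega$, and learns nothing later. The cells, taken to have positive probability, are the *types* of that player. Types $y,z$ of different players are adjacent if $P(y\cap z)>0$. Let $V_y(r)$ be the sum of $P(z)$ over the types $z$ within graph distance $r$ of $y$.

**Proposition 5.2** *Such an information structure is tame if*

$$\sup_{y,r}\ \vartheta^r\,\frac{V_y(r)}{P(y)}<\infty\quad\text{for every }\vartheta\in(0,1).\tag{26}$$

*If there is $a>0$ with $P(y\cap z)\ge a\max\{P(y),P(z)\}$ for all adjacent types, then (26) is also necessary.*

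Proof: For a set $Y$ of types and a function $h\ge0$ on types, let $B_h(Y)$ be the sum of $P(y\cap z)h(y)h(z)$ over adjacent pairs with $y\in Y$ and $z\notin Y$.

Assume (26). Suppose that $\sum_yh(y)^2P(y)<\infty$ and that every ball $Y$ satisfies

$$\sum_{y\in Y}h(y)^2P(y)\le C_1\sum_{y\in Y}P(y)+C_1B_h(Y).\tag{27}$$

We claim that $h$ is bounded by a constant depending only on $C_1$ and the structure. The proof is Widman's hole-filling argument [9]. Fix $y$, and let $e(r)$ be the left side of (27) for the ball of radius $r\ge0$ about $y$. For $r\ge1$, this ball has $B_h(Y)\le e(r+1)-e(r-1)$. With $\vartheta=C_1/(1+C_1)$, it follows that

$$e(r-1)\le V_y(r)+\vartheta\,e(r+1).$$

Since $e$ is bounded, iteration gives $h(y)^2P(y)=e(0)\le\sum_{k\ge0}\vartheta^kV_y(2k+1)$. Condition (26), applied with $\vartheta^{1/4}$, proves the claim.

Now let $\varphi(t,y)$ be a profile. Taking $D=[0,1]\times Y$ in (8) shows that $h(y)=(\int_0^1\varphi(t,y)^2dt)^{1/2}$ satisfies (27). Hence $T_1\varphi$ is bounded. Next take $D=I\times Y$, with $I\subset[0,1]$ a Borel set. The part of $c\,\partial_\varphi(D)$ that comes from $T_1$ is at most $\frac12\int_D\varphi^2d\mu+C\mu(D)$. There are countably many balls, so $h=\varphi(t,\cdot)$ satisfies (27) for almost every $t$, with a constant independent of $t$. Thus $\varphi$ is bounded.

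For the converse, fix a type $y_0$, an integer $r\ge1$ and $\vartheta\in(0,1)$. Give each type at distance $l\in[1,r]$ from $y_0$ an adjacent parent at distance $l-1$. Define $m(z)=P(z)$ at distance $r$. At smaller distances, let $m(y)$ be $\vartheta$ times the sum of $m$ over the children of $y$. Put $m=0$ elsewhere, and let $h=((1-\vartheta)m/P)^{1/2}$.

For every set $Y$ of types,

$$\sum_Ym\le\sum_YP+\vartheta\sum_Ym+\sum\vartheta m(z),$$

where the last sum is over $z\notin Y$ whose parent $y$ lies in $Y$. For each such pair,

$$\vartheta m(z)\le\sqrt{m(y)m(z)}\le\frac{P(y\cap z)h(y)h(z)}{a(1-\vartheta)}.$$

Hence $\sum_Yh^2P\le\sum_YP+cB_h(Y)$, with $c=1/(a(1-\vartheta))$. Applying this to the time sections of $D$ shows that $\varphi(t,y)=h(y)$ is a $c$-profile. If the structure is tame, Lemma 3.2 gives

$$(1-\vartheta)\,\vartheta^r\,\frac{V_{y_0}(r)-V_{y_0}(r-1)}{P(y_0)}=h(y_0)^2\le\Lambda(c)^2 .$$

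Summing the increments of $V_{y_0}$ proves (26). ∎

For example, let $\Omega=\{0,1,2,\dots\}$. Give Blue the cells $\{0\},\{1,2\},\{3,4\},\dots$ and Red the cells $\{0,1\},\{2,3\},\dots$, as in Rubinstein's electronic mail game [13]. This structure is not tame when $P$ is a geometric distribution. It is tame when $P(k)$ is proportional to $(1+k)^{-2}$, because then $V_y(r)/P(y)\le C(1+r)^3$.

**Proposition 5.3** *Suppose that player $i$ observes only a standard normal variable $Y^i$, at time 0. Let $(Y^B,Y^R)$ be jointly Gaussian with correlation $\varrho$. The structure is tame if and only if $\varrho\in\{-1,0,1\}$.*

Proof: These three values are covered by Proposition 5.1(a). Let $0<|\varrho|<1$. Conditional expectation maps the Hermite polynomial of degree $k$ in $Y^j$ to $\varrho^k$ times the same polynomial in $Y^i$. Hence the spectrum of $T_2$ lies in $\{0\}\cup\{\pm|\varrho|^k:k\ge0\}$. So $A=I-|\varrho|^{-1/2}T_2$ is invertible on $L^2(X)$, and it satisfies (12).

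Take $v^i=|Y^i|^{1/2}$. Since $Y^j-\varrho Y^i$ is independent of $Y^i$,

$$\big|(T_2v)^i-|\varrho|^{1/2}v^i\big|\le E|Y^j-\varrho Y^i|^{1/2}\le1 .$$

Thus $Av$ is bounded while $v$ is not. By Proposition 3.4 without constraints, the structure is not tame. ∎
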